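\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\FP}{\mathrm{FP}}

\title{Implicit Regularization of a Conservative Gradient Flow\\ for Arbitrary Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wasserstein gradient flow of the empirical risk for the two-layer model of E, Ma and Wu with periodic Gaussian features. Every smooth positive target density on the circle has a neighborhood from which the flow stays bounded in a Sobolev norm for all time and converges to an interpolant, with training error $O(1/t)$. The neighborhood and the constants are the same for all training sets, whatever the number and the positions of the points. We obtain this by proving a form of the frequency principle for every data distribution, and then showing that this principle implies nonlinear stability. The argument also applies to random samples on tori of any dimension. An example with two data points shows that the restriction to a neighborhood is necessary, even for the uniform target.
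\end{abstract}

\tableofcontents

\section{Introduction}

We prove a priori estimates for a non-convex training dynamics that do not depend on the training data. The setting is the continuous formulation of machine learning of E, Ma and Wu \cite{EMW}, in which parameters are either conserved or non-conserved. For the non-conserved coefficient $a$ of the random feature model, they show \cite[Section 6.2]{EMW} that the gradient flow started from zero satisfies
\[
\|a_t\|_{L^2}\le 2\|a^*\|_{L^2},\qquad \hat{\CR}_n(a_t)\le \frac{\|a^*\|_{L^2}^2}{2t}.
\]
The training set does not appear in these bounds. The proof rests on convexity.

For a conserved parameter, that is, a probability density $\rho$ moved by the Wasserstein gradient flow, this convexity is lost. The convergence theorems of \cite[Section 7]{EMW} concern the population risk on the circle, where the kernel is a convolution. For the empirical risk there is one experiment \cite[Section 7.3]{EMW}: with Gaussian features and $100$ random points, the risk appears to tend to zero while $\|\rho_t\|_{L^2}$ remains bounded. This raises the following question. \emph{Is there a theorem behind this experiment, and does it hold, as in the convex case, regardless of the training set?}

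We show that the answer is yes near any smooth positive target $\rho^*$. If $\rho_0$ is bounded in a high Sobolev norm and $\delta_0=\|\rho_0-\rho^*\|_{H^{-1}}\le\varepsilon$, then
\begin{equation}\label{eq:intro}
\sup_{t\ge0}\|\rho_t-\rho^*\|_{H^s}\le C\delta_0^{4/5},\qquad
\hat{\CR}_n(\rho_t)\le \frac{C\delta_0^2}{t},
\end{equation}
with the same $\varepsilon$ and $C$ for every $n$ and every choice of $n$ points (Theorem~\ref{thm:main}). The points may lie in a tiny arc or form clusters on many scales. In fact the data distribution can be any probability measure. For $n$ distinct points, the flow recovers the density itself up to an error $O(n^{-s})$. Far from the target the answer is no (Section~\ref{sec:example}).

The following lines of work are the closest to ours.
\begin{enumerate}
\item Mean field analysis of two-layer networks \cite{MMN,CB,PPP} and of kernel discrepancy flows \cite{AKSG}. Without noise, the general optimality results are conditional: they assume that the flow converges, or that some norm stays bounded along it.
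\item Convergence for kernels that commute with the Laplacian. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove local convergence to positive densities, with uniform Sobolev bounds, for Riesz kernels on the torus and for ReLU networks with uniform inputs. Lin and Rigollet \cite{LR} extend the entropy argument of \cite{EMW} for the uniform target to closed manifolds. Both works concern the population risk, and sampling destroys the symmetry they use.
\item Finite samples as a perturbation. Glasgow and Bruna \cite{GB} compare the empirical and population dynamics uniformly in time when $\int_0^\infty\sqrt{\CR(\rho_t)}\,dt<\infty$. For Gaussian features this integral diverges already for the flow linearized at the uniform target, unless the Fourier coefficients of the initial error have Gaussian decay.
\item Linearization for a fixed training set \cite{COB,OS}. The admissible initial error is then governed by the least eigenvalue of the tangent Gram matrix. In our setting this eigenvalue is at most $Ce^{-cn^2}$, and for fixed $n$ it tends to zero as two points merge.
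\item The frequency principle \cite{Xu}, \cite[Section 7.4]{EMW}, studied for non-uniform densities in the linearized regime in \cite{Basri}. A related linear result is Yarotsky's theorem that univariate Gaussian interpolation converges for arbitrary nodes \cite{Yar}.
\end{enumerate}
To our knowledge, \eqref{eq:intro} is the first convergence and regularity result for this flow that is uniform in the data.

The proof has two parts. We first show that for every data distribution and every large $N$ there is a time scale on which frequencies below $N/8$ are learned while frequencies above $N$ are not yet excited, unless the latter are never excited. We then cut the trajectory into stages of these lengths. Each stage acts like a Newton step with a smoothing operator at frequency $N$, so the stages can be estimated as in the Nash--Moser iteration \cite{Moser}. The flow itself is not modified.

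\paragraph{Notations.} Let $\TT^d=(\RR/2\pi\ZZ)^d$. Densities, convolutions, Fourier coefficients and the inner product $\langle\cdot,\cdot\rangle$ refer to the Lebesgue measure normalized to mass one. We write
\[
\|g\|_r^2=\sum_{k\in\ZZ^d}\max(1,|k|)^{2r}|\hat g(k)|^2
\]
for the $H^r$ norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The projections onto the frequencies $|k|\le N$ and $|k|>N$ are $P_{\le N}$ and $P_{>N}$. For an algebraic or trigonometric polynomial $F$, we denote by $|F|_1$ the sum of the moduli of its coefficients. Polynomials may be complex. All other functions are real.

\section{The gradient flow}

Given a smooth feature $\varphi$ on $\TT^d$, a probability density $\rho$ represents the function $\varphi*\rho$. The target is $f^*=\varphi*\rho^*$. For a probability measure $\mu$ on $\TT^d$, the risk is
\[
\CR_\mu(\rho)=\tfrac12\|\varphi*\rho-f^*\|_\mu^2 .
\]
The empirical risk corresponds to $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$.

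For a function $u$ of mean zero, let $\Phi u$ be $\varphi*u$ regarded as an element of $L^2(\mu)$. The adjoint $\Phi^*g$ is the mean-zero part of $w\mapsto\int\varphi(x-w)g(x)\mu(dx)$. The conservative gradient flow of $\CR_\mu$ is
\begin{equation}\label{eq:flow}
\partial_t\rho_t=\nabla\cdot(\rho_t\nabla V_t),\qquad V_t=\Phi^*\Phi u_t,\qquad u_t=\rho_t-\rho^* .
\end{equation}
We write $f_t=\varphi*\rho_t$. Throughout, $\rho_0$ and $\rho^*$ are smooth probability densities. Since the interaction kernel is smooth, \eqref{eq:flow} has a unique global solution, obtained by transporting $\rho_0$ along the characteristics \cite{Dob}. In particular $\rho_t$ is smooth for every $t$.

\begin{assumption}\label{as:feature}
We have $|\hat\varphi(k)|=\gamma(|k|)$ for a function $\gamma:[0,\infty)\to(0,\infty)$ with the following property. For every $B>0$ there is $C_B$ such that
\begin{equation}\label{eq:decay}
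\gamma(y')\le C_Be^{-B(y'-y)}\gamma(y)\qquad\text{for all }0\le y\le y'.
\end{equation}
\end{assumption}

The periodic Gaussian used in \cite{EMW},
\begin{equation}\label{eq:gauss}
\varphi(x)=\sum_{k\in\ZZ^d}e^{-|x-2\pi k|^2/h^2},\qquad
\gamma(y)=\Big(\frac{h}{2\sqrt\pi}\Big)^de^{-h^2y^2/4},
\end{equation}
satisfies this assumption for every $h>0$. On the circle, so does $\varphi(x)=e^{b\cos x}$ with $b>0$, because $0<\hat\varphi(k+1)/\hat\varphi(k)\le b/(2k+2)$ for $k\ge0$.

\section{The frequency principle}

We express the frequency principle by two inequalities, involving a frequency $N\ge1$, a time $T\in[1,\infty]$ and an integer $m\ge1$:
\begin{align}
\|P_{>N}\Phi^*g\|_{m+2}&\le\tfrac13\big(\|\Phi^*g\|_1+T^{-1/2}\|g\|_\mu\big)
&&\text{for all }g\in L^2(\mu),\tag{H}\label{H}\\
\|P_{\le N/8}\,u\|_{-1}&\le N^{-m}\big(\|u\|_{-1}+T^{1/2}\|\Phi u\|_\mu\big)
&&\text{for all $u$ of mean zero}.\tag{L}\label{L}
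\end{align}
At time $T$ one expects a residual of size $T^{-1/2}$. Inequality \eqref{H} says that such a residual cannot produce a rough velocity field above frequency $N$. Inequality \eqref{L} says that it forces the low frequencies of the error to be very small.

\begin{definition}
Let $q\ge1$ be an integer and $N_*\ge1$. We say that $\Phi$ satisfies $\FP(m,q,N_*)$ if for every real $N\ge N_*$ at least one of the following holds.
\begin{itemize}
\item[(a)] There is $T\in[1,\infty)$ for which both \eqref{H} and \eqref{L} hold.
\item[(b)] Inequality \eqref{H} holds with $T=\infty$ and with $N^q$ in place of $N$.
\end{itemize}
\end{definition}

Alternative (b) covers the frequencies that a finite training set cannot resolve.

\subsection{Arbitrary data on the circle}

Let $d=1$ and $z=e^{ix}$. The data will enter only through the numbers
\[
\eta_l=\min\{\|\Pi(z)\|_\mu:\ \Pi\text{ a monic polynomial of degree }l\},
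\]
the norms of the monic orthogonal polynomials of $\mu$ \cite[Chapter XI]{Sz}. We have $\eta_l\le1$, and $\eta_l=0$ if and only if $\mu$ is supported on at most $l$ points. The next lemma uses the classical comparison between the coefficients of a polynomial and its Mahler measure \cite{Mahler}. What matters is that the same $\eta_l$ occurs in both parts.

\begin{lemma}\label{lem:poly}
Let $l\ge1$.
\begin{itemize}
\item[(i)] Every polynomial $F$ of degree at most $l$ satisfies $\eta_l|F|_1\le2^l\|F\|_\mu$.
\item[(ii)] For every $j\ge l$ there is a polynomial $R_j$ of degree less than $l$ with $|R_j|_1\le4^j$ and $\|z^j-R_j\|_\mu\le4^j\eta_l$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F=c\prod_i(z-\zeta_i)$ with $c\neq0$, and let $\cM=|c|\prod_i\max(1,|\zeta_i|)$. Then $|F|_1\le2^l\cM$. On the unit circle we have $|z-\zeta|=|\zeta|\,|z-1/\bar\zeta|$ for $\zeta\ne0$. Reflect the roots that lie outside the closed unit disk and multiply by a power of $z$. This shows that, on the circle, $|F|/\cM$ is the modulus of a monic polynomial of degree $l$ with all roots in the closed disk. Hence $\|F\|_\mu\ge\cM\eta_l$, which proves (i).

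Since $\cM\ge1$ for monic polynomials, the same reflection shows that $\eta_l$ is attained by some $\Pi=\prod_{i=1}^l(z-\zeta_i)$ with all $|\zeta_i|\le1$. Divide $z^j=\Pi Q+R_j$. The quotient $Q$ is the polynomial part of $z^{j-l}\prod_i(1-\zeta_i/z)^{-1}$, so
\[
|Q|_1\le\sum_{i=0}^{j-l}\binom{l-1+i}{i}=\binom jl\le2^j .
\]
Thus $\|z^j-R_j\|_\mu\le2^j\eta_l$. Finally, $-R_j$ is the part of $\Pi Q$ of degree less than $l$, so $|R_j|_1\le2^l2^j\le4^j$.
\end{proof}

For an integer $p\ge1$, define the time scale
\begin{equation}\label{eq:Tp}
T_p=\big(\gamma(p)\,\eta_{2p}\big)^{-2}\in(0,\infty].
\end{equation}

\begin{proposition}\label{prop:circle}
Let $d=1$, let Assumption~\ref{as:feature} hold, and let $r\ge1$. There is a constant $C$, depending only on $\varphi$ and $r$, such that for every probability measure $\mu$, every $p\geq 1$ and every $g\in L^2(\mu)$,
\begin{equation}\label{eq:high}
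\|P_{>3p}\Phi^*g\|_r\le Ce^{-p}\big(\|\Phi^*g\|_1+T_p^{-1/2}\|g\|_\mu\big).
\end{equation}
If $T_p<\infty$, then also, for every $u$ of mean zero,
\begin{align}
\|\varphi*u\|_{L^\infty}&\le C^p\gamma(p)\big(\|u\|_{-1}+T_p^{1/2}\|\Phi u\|_\mu\big),\label{eq:sup}\\
\|P_{\le p/2}\,u\|_0&\le Ce^{-p}\big(\|u\|_{-1}+T_p^{1/2}\|\Phi u\|_\mu\big).\label{eq:low}
\end{align}
Consequently, for every $m$, the operator $\Phi$ satisfies $\FP(m,1,N_*)$ with $N_*$ depending only on $\varphi$ and $m$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:poly} with $l=2p$ and write $\eta=\eta_{2p}$.

Let $\psi=\Phi^*g$ and $c_j=\int z^jg\,d\mu$, so that $|\hat\psi(\pm j)|=\gamma(j)|c_j|$ for $j\ge1$. For $j>2p$, write $z^j=zR_{j-1}+z(z^{j-1}-R_{j-1})$. The first term contains only the powers $z,\dots,z^{2p}$. Therefore
\[
|c_j|\le4^j\Big(\max_{1\le k\le2p}|c_k|+\eta\|g\|_\mu\Big)
\le4^j\max_{1\le k\le2p}\frac1{\gamma(k)}\;\big(\|\psi\|_1+T_p^{-1/2}\|g\|_\mu\big).
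\]
If $j>3p$ and $k\le2p$, then $\gamma(j)/\gamma(k)\le C_Be^{-Bj/3}$. Choosing $B$ large gives $|\hat\psi(\pm j)|\le Ce^{-j}(\|\psi\|_1+T_p^{-1/2}\|g\|_\mu)$ for $j>3p$, and \eqref{eq:high} follows.

Now assume $\eta>0$ and let $f=\varphi*u$. Since $|\hat f(j)|\le|j|\gamma(|j|)\|u\|_{-1}$, inequality \eqref{eq:decay} with $B=4$ gives
\[
\tau:=\sum_{|j|>p}16^{|j|}|\hat f(j)|\le C\,32^p\gamma(p)\|u\|_{-1}.
\]
In the Fourier series of $f$, for each $j>p$, replace $z^j$ by $z^{-p}R_{j+p}$ and $z^{-j}$ by the complex conjugate of this function. The result is a trigonometric polynomial $F$ of degree at most $p$. As $4^{j+p}\le16^j$, we have
\[
|F-P_{\le p}f|_1\le\tau,\qquad\|F-f\|_\mu\le\eta\tau .
\]
Part (i) of the lemma, applied to $z^pF$, gives $|F|_1\le4^p(\eta^{-1}\|f\|_\mu+\tau)$. Hence
\[
\|f\|_{L^\infty}\le|F|_1+2\tau\le4^p\big(\eta^{-1}\|f\|_\mu+3\tau\big).
\]
Since $\eta^{-1}=\gamma(p)T_p^{1/2}$, this is \eqref{eq:sup}. By \eqref{eq:decay},
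\begin{equation}\label{eq:deconv}
\|P_{\le p/2}\,u\|_0\le C_Be^{-Bp/2}\gamma(p)^{-1}\|\varphi*u\|_{L^\infty},
\end{equation}
and \eqref{eq:low} follows by choosing $B$ large.

Finally, given a large $N$, take $p=\lfloor N/3\rfloor$ and $r=m+2$. Then $3p\le N$, $p/2\ge N/8$, $T_p\ge\gamma(p)^{-2}\ge1$ and $Ce^{-p}\le N^{-m}\le1/3$. Alternative (a) holds if $T_p<\infty$, and (b) holds otherwise.
\end{proof}

\subsection{Random data on the torus}

In higher dimensions we need a condition on the data. Call a sample $x_1,\dots,x_n\in\TT^d$, with $n\ge3$, \emph{$\omega$-regular} if the following holds for every integer $L\geq 1$ with $L^d\le n/\log^2n$: each cube of the regular partition of $\TT^d$ into $L^d$ cubes contains at least $\omega nL^{-d}$ points. Independent samples from a density bounded below by $2\omega$ are $\omega$-regular with probability at least $1-n^2e^{-(\omega/4)\log^2n}$, by the Chernoff bound and a union bound over at most $n^2$ cubes.

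\begin{proposition}\label{prop:torus}
Let Assumption~\ref{as:feature} hold, and let $\mu$ be the empirical measure of an $\omega$-regular sample. For every $m$, the operator $\Phi$ satisfies $\FP(m,2d+1,N_*)$ with $N_*$ depending only on $\varphi,d,m,\omega$.
\end{proposition}

\begin{proof}
Let $p=N/4\ge1$ and $L=\lceil4\pi\sqrt d\,p\rceil$. We write $\psi=\Phi^*g$ and $f=\varphi*u$.

Suppose first that $L^d\le n/\log^2n$. By Bernstein's inequality, $F=P_{\le p}f$ satisfies $\|\nabla F\|_{L^\infty}\le p\|F\|_{L^\infty}$. The cubes have diameter at most $1/(2p)$, so $|F|\ge\frac12\|F\|_{L^\infty}$ on one of them. Thus $\|F\|_{L^\infty}\le Cp^{d/2}\|F\|_\mu$. By \eqref{eq:decay},
\[
\|f-F\|_{L^\infty}\le\sum_{|j|>p}|j|\gamma(|j|)\|u\|_{-1}\le Cp^{d+1}\gamma(p)\|u\|_{-1}.
\]
Together these give
\begin{equation}\label{eq:suptorus}
\|\varphi*u\|_{L^\infty}\le Cp^{2d+1}\big(\gamma(p)\|u\|_{-1}+\|\Phi u\|_\mu\big).
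\end{equation}
Take $T=\gamma(p)^{-2}$. For large $N$ we have $T\geq 1$, and \eqref{L} follows from \eqref{eq:suptorus} and \eqref{eq:deconv}, which is valid in every dimension. For $|j|>N$ we have $|\hat\psi(j)|\le\gamma(|j|)\|g\|_\mu\le Ce^{-|j|}T^{-1/2}\|g\|_\mu$, which gives \eqref{H}. So (a) holds.

Suppose next that $L^d>n/\log^2n$. Then $n\le CN^{2d}$, so $N^{2d+1}\ge2\sqrt d\,n$ for large $N$. Let $|j|>N^{2d+1}$. Each coordinate marginal of $\mu$ has $\eta_n=0$. For every coordinate with $j_i>n$, Lemma~\ref{lem:poly}(ii) with $l=n$ gives $z^{j_i}=zR_{j_i-1}$ on the support of that marginal. For $j_i<-n$ we use the conjugate identity. At least one coordinate is of one of these two types. Hence, on the sample, the character of frequency $j$ is a linear combination of characters of frequencies $0<|k|\le\sqrt d\,n\le|j|/2$, with coefficients whose moduli sum to at most $4^{d|j|}$. For large $B$ we get
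\[
|\hat\psi(j)|\le4^{d|j|}C_Be^{-B|j|/2}\|\psi\|_1\le Ce^{-|j|}\|\psi\|_1 .
\]
So (b) holds for large $N$.
\end{proof}

\section{A priori estimates for the gradient flow}

We now show that the frequency principle implies nonlinear stability. No other property of the feature or the data is used until Theorem~\ref{thm:main}. Fix integers $s>d/2+1$ and $q\ge1$, and put
\begin{equation}\label{eq:am}
a=5q(s+d+1),\qquad m=5a .
\end{equation}
We assume that, for some $\alpha,M>0$,
\begin{equation}\label{eq:data}
\rho^*\ge\alpha,\qquad\|\rho^*\|_{m+1}\le M,\qquad\|\rho_0\|_m\le M .
\end{equation}
In Lemmas~\ref{lem:energy}--\ref{lem:newton}, the constants depend only on $d,s,q,\alpha,M$.

Choose $\kappa\in(0,1]$ such that $\|u\|_s\le\kappa$ implies $\|u\|_{L^\infty}\le\alpha/2$. Define
\[
\Gamma(t_0,t_1)=\int_{t_0}^{t_1}\|V_t\|_{s+2}\,dt,\qquad
t^*=\inf\{t\ge0:\ \Gamma(0,t)\ge1\text{ or }\|u_t\|_s\ge\kappa\}\in[0,\infty].
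\]
Since $H^s\subset C^1$, for $t<t^*$ we have
\begin{equation}\label{eq:boot}
\rho_t\ge\alpha/2,\qquad\|\rho_t\|_s+\|\rho_t\|_{C^1}\le C,\qquad
\|\partial_t\rho_t\|_{L^\infty}\le C\|V_t\|_{s+2}.
\end{equation}
Let $A_t=-\nabla\cdot(\rho_t\nabla\,\cdot\,)$, acting on functions of mean zero. The flow reads $\partial_tu_t=-A_tV_t$. For $t<t^*$, both $\langle v,A_t^{-1}v\rangle$ and $\|A_t^{-1}v\|_1^2$ are comparable to $\|v\|_{-1}^2$.

\subsection{Energy estimates}

\begin{lemma}\label{lem:energy}
For $0\le t_0\le t<t^*$ and $r\in\{s,m\}$,
\begin{align}
\|u_t\|_{-1}^2+\int_{t_0}^t\|\Phi u_\tau\|_\mu^2\,d\tau&\le C\|u_{t_0}\|_{-1}^2,\label{eq:weak}\\
\|u_t\|_r&\le C\Big(\|u_{t_0}\|_r+\int_{t_0}^t\|V_\tau\|_{r+2}\,d\tau\Big),\label{eq:tame}\\
\|A_t^{-1}u_t\|_{m+1}&\le C(1+\|u_t\|_m).\label{eq:elliptic}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi=A_t^{-1}u_t$ and $Y=\langle u_t,\phi\rangle$. This is the square of the weighted negative Sobolev norm that also appears in \cite{AKSG}. By \eqref{eq:boot},
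\[
\frac{dY}{dt}=2\langle\partial_tu,\phi\rangle-\int\partial_t\rho\,|\nabla\phi|^2
\le-2\|\Phi u\|_\mu^2+C\|V\|_{s+2}Y .
\]
Since $\Gamma(t_0,t)\le1$, Gronwall's inequality gives \eqref{eq:weak}.

For the other two bounds we use the standard product and commutator estimates \cite[Lemma 3.4]{MB}: for a multi-index $\beta$ of length $r$,
\begin{align*}
\|vw\|_r&\le C\big(\|v\|_{L^\infty}\|w\|_r+\|v\|_r\|w\|_{L^\infty}\big),\\
\|\partial^\beta(vw)-v\,\partial^\beta w\|_0&\le C\big(\|\nabla v\|_{L^\infty}\|w\|_{r-1}+\|v\|_r\|w\|_{L^\infty}\big).
\end{align*}
Apply $\partial^\beta$ to $\partial_tu=\nabla V\cdot\nabla u+u\Delta V+\nabla\cdot(\rho^*\nabla V)$, pair with $\partial^\beta u$, and integrate the term $\nabla V\cdot\nabla\partial^\beta u$ by parts. This gives
\[
\frac d{dt}\|u\|_r\le C\|\nabla^2V\|_{L^\infty}\|u\|_r+C\big(\|u\|_{C^1}+\|\rho^*\|_{r+1}\big)\|V\|_{r+2},
\]
and \eqref{eq:tame} follows from Gronwall's inequality.

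Next apply $\partial^\beta$ to $-\nabla\cdot(\rho\nabla\phi)=u$ and pair with $\partial^\beta\phi$. Using $\|\nabla\phi\|_{L^\infty}\le C\|\phi\|_s$, we get
\[
\|\phi\|_{r+1}\le C\big(\|u\|_{r-1}+\|\phi\|_r+\|\rho\|_r\|\phi\|_s\big).
\]
We know that $\|\phi\|_1\le C$, so any fixed multiple of $\|\phi\|_r$ is at most $\frac12\|\phi\|_{r+1}+C$ by interpolation. Taking $r=s$ gives $\|\phi\|_{s+1}\le C$. Taking $r=m$ then gives \eqref{eq:elliptic}.
\end{proof}

\subsection{One stage of training}

A stage may last arbitrarily long, and the nonzero eigenvalues of $\Phi^*\Phi$ may be arbitrarily small. We therefore bound the length of the path by the \emph{number} of relevant eigenvalues. For gradient flows of convex quadratic functions, length bounds depending only on the dimension are known \cite{GBR}. The argument below uses only a differential inequality, so it applies to \eqref{eq:flow}.

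\begin{lemma}\label{lem:length}
Suppose that \eqref{H} holds for some $N\ge1$ and $T\in[1,\infty]$. Let $t_0<t^*$, $t_1=\min(t_0+T,t^*)$ and $\delta=\|u_{t_0}\|_{-1}$. Then
\[
\int_{t_0}^{t_1}\|V_t\|_r\,dt\le CN^{r+d-1}\delta\qquad\text{for }1\le r\le m+2 .
\]
\end{lemma}

\begin{proof}
Shift time so that $t_0=0$. Let $\Lambda=(-\Delta)^{1/2}$. The operator $\cL=\Lambda\Phi^*\Phi\Lambda$ is compact and positive semidefinite on the mean-zero functions in $L^2$. Let $(e_i)$ be an orthonormal eigenbasis with eigenvalues $\lambda_i$, and let $I=\{i:\lambda_i>1/T\}$.

We first count $I$. Let $v\ne0$ be a finite linear combination of the $e_i$ with $i\in I$, and let $g=\Phi\Lambda v$. Then $\|\Phi^*g\|_1=\|\cL v\|_0>0$ and $T^{-1}\|g\|_\mu^2=T^{-1}\langle v,\cL v\rangle\le\|\cL v\|_0^2$. By \eqref{H},
\[
\|P_{>N}\cL v\|_0=\|P_{>N}\Phi^*g\|_1\le\tfrac23\|\cL v\|_0 .
\]
Thus $P_{\le N}\cL v\ne0$, and so $|I|\le(3N)^d$.

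Put $y_i(t)=\langle\Lambda^{-1}u_t,e_i\rangle$. By \eqref{eq:weak}, $\sum_iy_i^2\le C\delta^2$. Define
\[
E=\|\Phi u\|_\mu^2=\sum_i\lambda_iy_i^2,\qquad D=\|V\|_1^2=\sum_i\lambda_i^2y_i^2 .
\]
Then $E'=-2\int\rho|\nabla V|^2\le-\alpha D$. Let $\tau_i=2/(\alpha\lambda_i)\in(0,\infty]$ and $G(t)=\sum_{i:\,t<\tau_i}\lambda_iy_i^2$. We have $\alpha D\ge\frac2t(E-G)$, and hence
\[
(t^2E)'\le2tG\le C\delta^2\,t\Big(\frac1T+\sum_{i\in I}\lambda_i\mathbf 1_{t<\tau_i}\Big).
\]
Integrating from $0$ gives
\[
tE(t)\le C\delta^2\Big(\frac tT+\sum_{i\in I}\min\Big(\frac t{\tau_i},\frac{\tau_i}t\Big)\Big),\qquad0<t<t_1 .
\]
By the Cauchy--Schwarz inequality and $E'\le-\alpha D$,
\[
\int_t^{\min(2t,t_1)}\sqrt D\le\Big(\frac{tE(t)}\alpha\Big)^{1/2}
\le C\delta\Big(\Big(\frac tT\Big)^{1/2}+\sum_{i\in I}\min\Big(\frac t{\tau_i},\frac{\tau_i}t\Big)^{1/2}\Big).
\]
Sum this over $t=2^k<t_1$, $k\in\ZZ$. Each of the $1+|I|$ terms in the bracket contributes at most an absolute constant, whatever the values of $T$ and $\tau_i$. Therefore $\int_0^{t_1}\|V\|_1\,dt\le CN^d\delta$.

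Finally, \eqref{H} with $g=\Phi u_t$ gives $\|V_t\|_r\le2N^{r-1}\|V_t\|_1+T^{-1/2}\|\Phi u_t\|_\mu$. The last term vanishes if $T=\infty$. Otherwise its integral is at most $C\delta$, by the Cauchy--Schwarz inequality and \eqref{eq:weak}.
\end{proof}

Inequality \eqref{L} alone does not make the error small at the end of a stage, since the flow could have moved the error to the frequencies between $N/8$ and $N$. The next lemma rules this out.

\begin{lemma}\label{lem:newton}
Suppose that \eqref{H} and \eqref{L} hold for some $N\ge1$ and $T<\infty$, and that $t_1=t_0+T<t^*$. With $\delta=\|u_{t_0}\|_{-1}$,
\[
\|u_{t_1}\|_{-1}\le C\Big(N^{-m/2}\delta+N^{-m}\big(1+\|u_{t_0}\|_m\big)+\Gamma(t_0,t_1)^2\Big).
\]
\end{lemma}

\begin{proof}
Write $A=A_{t_0}$, $\phi=A^{-1}u_{t_0}$, $\Gamma=\Gamma(t_0,t_1)$ and $\psi_t=\int_{t_0}^tV_\tau\,d\tau$. Integrating \eqref{eq:flow} gives
\[
u_t=A\phi-A\psi_t+\xi_t,\qquad
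\xi_t=\int_{t_0}^t\nabla\cdot\big((\rho_\tau-\rho_{t_0})\nabla V_\tau\big)\,d\tau .
\]
By \eqref{eq:boot}, $\|\rho_\tau-\rho_{t_0}\|_{L^\infty}\le C\Gamma$, so $\|\xi_t\|_{-1}\le C\Gamma^2$. Pairing with $A^{-1}u_t$, we get
\begin{equation}\label{eq:pair}
\langle u_t,A^{-1}u_t\rangle+\langle u_t,\psi_t\rangle\le\langle u_t,\phi\rangle+C\Gamma^2\|u_t\|_{-1}.
\end{equation}
The second term on the left has a sign after integration in time:
\[
\int_{t_0}^{t_1}\langle u_t,\psi_t\rangle\,dt
=\int_{t_0}^{t_1}\Big\langle\Phi u_t,\int_{t_0}^t\Phi u_\tau\,d\tau\Big\rangle_{L^2(\mu)}dt
=\frac12\Big\|\int_{t_0}^{t_1}\Phi u_t\,dt\Big\|_\mu^2\ge0 .
\]
Split the first term on the right at frequency $N/8$. By \eqref{L} and $\|\phi\|_1\le C\delta$,
\[
|\langle u_t,\phi\rangle|\le C\delta N^{-m}\big(\|u_t\|_{-1}+T^{1/2}\|\Phi u_t\|_\mu\big)
+(N/8)^{-m}\|\phi\|_{m+1}\|u_t\|_{-1}.
\]
By \eqref{eq:weak}, the average of $\|u_t\|_{-1}+T^{1/2}\|\Phi u_t\|_\mu$ over $[t_0,t_1]$ is at most $C\delta$. Let $X^2$ be the average of $\|u_t\|_{-1}^2$. Averaging \eqref{eq:pair} gives
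\[
X^2\le CN^{-m}\delta^2+C\big(N^{-m}\|\phi\|_{m+1}+\Gamma^2\big)X .
\]
By \eqref{eq:weak} again, $\|u_{t_1}\|_{-1}\le C\|u_t\|_{-1}$ for every $t\in[t_0,t_1]$, so $\|u_{t_1}\|_{-1}\le CX$. The claim now follows from \eqref{eq:elliptic}.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:abstract}
Let $m$ be given by \eqref{eq:am}. Assume \eqref{eq:data}, and assume that $\Phi$ satisfies $\FP(m,q,N_*)$. There are $\varepsilon\in(0,1)$ and $C$, depending only on $d,s,q,\alpha,M,N_*$, such that if $\delta_0:=\|\rho_0-\rho^*\|_{-1}\le\varepsilon$, then $\rho_t\ge\alpha/2$ for all $t$ and
\begin{align}
\sup_{t\ge0}\|\rho_t-\rho^*\|_s+\int_0^\infty\|V_t\|_{s+2}\,dt&\le C\delta_0^{4/5},\label{eq:main1}\\
\sup_{t\ge0}\|\rho_t-\rho^*\|_{-1}^2+\int_0^\infty\CR_\mu(\rho_t)\,dt&\le C\delta_0^2.\label{eq:main2}
\end{align}
Moreover $\CR_\mu(\rho_t)\le C\delta_0^2/t$, and $\rho_t$ converges uniformly to a density $\rho_\infty$ with $\CR_\mu(\rho_\infty)=0$.
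\end{theorem}

\begin{proof}
We may assume $\delta_0>0$. Since $(s+1)/(m+1)\le1/5$, interpolation between $H^{-1}$ and $H^m$ gives $\|u_0\|_s\le C\delta_0^{4/5}$. In particular $t^*>0$ for small $\varepsilon$. Put
\[
N_0=\delta_0^{-1/a},\qquad N_{j+1}=N_j^{3/2}.
\]
By decreasing $\varepsilon$ we make $N_0$ larger than $N_*$ and than any constant required below. We construct times $0=t_0<t_1<\cdots$ such that, whenever $t_j<t^*$,
\begin{equation}\label{eq:ind}
\|u_{t_j}\|_{-1}\le N_j^{-a},\qquad\|u_{t_j}\|_m\le N_j^{2m/3}.
\end{equation}
This holds for $j=0$ because $\|u_0\|_m\le2M$.

Suppose that $t_j<t^*$ and that \eqref{eq:ind} holds, and write $N=N_j$. If alternative (a) holds at $N$ with time $T$, set $t_{j+1}=t_j+T$. Otherwise (b) holds, and we set $t_{j+1}=\infty$. In both cases Lemma~\ref{lem:length}, at frequency $N$ or $N^q$ and with $r=s+2$, gives
\begin{equation}\label{eq:stage}
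\Gamma\big(t_j,\min(t_{j+1},t^*)\big)\le CN^{q(s+d+1)-a}=CN^{-4a/5}.
\end{equation}
If $t_{j+1}\ge t^*$, we stop. If not, we are in case (a), and Lemma~\ref{lem:newton} gives
\[
\|u_{t_{j+1}}\|_{-1}\le C\big(N^{-7a/2}+N^{-5a/3}+N^{-8a/5}\big)\le N^{-3a/2}=N_{j+1}^{-a}.
\]
By \eqref{eq:tame} and Lemma~\ref{lem:length} with $r=m+2$,
\[
\|u_{t_{j+1}}\|_m\le C\big(N^{2m/3}+N^{m+d+1-a}\big)\le N^m=N_{j+1}^{2m/3}.
\]
This proves \eqref{eq:ind} for $j+1$.

Each stage has length at least one, so the stages cover $[0,t^*)$. Summing \eqref{eq:stage} gives $\Gamma(0,t^*)\le CN_0^{-4a/5}=C\delta_0^{4/5}$. By \eqref{eq:tame} with $r=s$, we also have $\|u_t\|_s\le C\delta_0^{4/5}$ for $t<t^*$. For small $\varepsilon$ these two bounds are less than $1/2$ and $\kappa/2$. By continuity $t^*=\infty$, and \eqref{eq:main1} follows.

Estimate \eqref{eq:main2} is now \eqref{eq:weak}. The risk is non-increasing, so $t\CR_\mu(\rho_t)\le\int_0^t\CR_\mu(\rho_\tau)\,d\tau\le C\delta_0^2$. By \eqref{eq:boot} and \eqref{eq:main1}, $\|\partial_t\rho_t\|_{L^\infty}$ is integrable on $[0,\infty)$, so $\rho_t$ converges uniformly.
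\end{proof}

Combining this with Propositions~\ref{prop:circle} and \ref{prop:torus}, we obtain the main result.

\begin{theorem}\label{thm:main}
Let the feature satisfy Assumption~\ref{as:feature}, let $s>d/2+1$ be an integer, and let $\alpha,M>0$.
\begin{enumerate}
\item Let $d=1$ and $m=25(s+2)$. There are $\varepsilon,C>0$, depending only on $\varphi,s,\alpha,M$, such that the conclusions of Theorem~\ref{thm:abstract} hold for \textbf{every} probability measure $\mu$ on the circle, whenever \eqref{eq:data} holds and $\delta_0\le\varepsilon$.
\item Let $d\ge1$ and $m=25(2d+1)(s+d+1)$. The same is true for the empirical measure of every $\omega$-regular sample, with $\varepsilon$ and $C$ depending also on $d$ and $\omega$, but not on $n$.
\end{enumerate}
\end{theorem}

\section{The generalization error}

The a priori estimates allow us to apply Proposition~\ref{prop:circle} along the trajectory. This gives a frequency principle for the nonlinear flow, and error bounds away from the data.

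\begin{proposition}\label{prop:gen}
In the setting of Theorem~\ref{thm:main}(1), let $T_p$ be given by \eqref{eq:Tp}. There is $C$, independent of $\mu$ and $p$, such that
\[
\int_0^{T_p}\|P_{>3p}V_t\|_{s+2}\,dt\le Ce^{-p}\delta_0^{4/5},
\]
and such that for all finite $t\ge T_p$,
\[
\|P_{\le p/2}\,u_t\|_0\le Ce^{-p}\delta_0,\qquad
\|u_t\|_0\le Cp^{-s}\delta_0^{4/5},\qquad
\|f_t-f^*\|_{L^\infty}\le C^p\gamma(p)\,\delta_0 .
\]
In particular, for the Gaussian feature \eqref{eq:gauss} and any $n\ge3$ distinct training points,
\begin{equation}\label{eq:final}
\|\rho_\infty-\rho^*\|_0\le Cn^{-s}\delta_0^{4/5},\qquad
\|f_\infty-f^*\|_{L^\infty}\le C^ne^{-h^2n^2/16}\,\delta_0 .
\end{equation}
\end{proposition}

\begin{proof}
Integrate \eqref{eq:high} with $g=\Phi u_t$ over $[0,T_p]$. The first bound follows from \eqref{eq:main1}, \eqref{eq:main2} and the Cauchy--Schwarz inequality. For $t\ge T_p$, Theorem~\ref{thm:main} gives $\|u_t\|_{-1}+T_p^{1/2}\|\Phi u_t\|_\mu\le C\delta_0$. Insert this in \eqref{eq:low} and \eqref{eq:sup}, and use $\|P_{>p/2}\,u_t\|_0\le(p/2)^{-s}\|u_t\|_s$. For \eqref{eq:final}, take $p=\lfloor(n-1)/2\rfloor$. Then $2p<n$, so $T_p<\infty$, and we can let $t\to\infty$.
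\end{proof}

For Gaussian features in the setting of Theorem~\ref{thm:main}(2), we can use \eqref{eq:suptorus} with $p$ a small multiple of $(n/\log^2n)^{1/d}$. This gives
\[
\|f_\infty-f^*\|_{L^\infty}\le C\delta_0\exp\big(-c\,(n/\log^2n)^{2/d}\big).
\]

\begin{remark}
These errors are much smaller than the bound $C/\sqrt n$ anticipated in \cite[Section 7.3]{EMW}. The fast rate for $f_\infty$ is a property of interpolation by Gaussian features, and the role of Theorem~\ref{thm:main} is to show that the flow reaches an interpolant. The rate for $\rho_\infty$ does depend on which interpolant is selected, since the same labels are also fitted by atomic measures.
\end{remark}

\section{An example}\label{sec:example}

For the uniform target and the population risk, the flow converges from every smooth initial density \cite[Section 7.1]{EMW}, \cite{LR}. The next proposition shows that this global result does not extend to all training sets. Thus the smallness assumption in Theorem~\ref{thm:main}(1) cannot be removed.

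\begin{proposition}
Let $d=1$, let $\varphi$ be the Gaussian feature with $h=1$, and let $\rho^*$ be uniform. Take the two training points $x=\pm1$. If $\rho_0$ is even and gives mass at least $0.9$ to $J=[-\frac14,\frac14]$, then $f_t(\pm1)-f^*(\pm1)\ge0.04$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The target function is the constant $1/(2\sqrt\pi)<0.283$. By uniqueness $\rho_t$ is even, so the two residuals have a common value
\[
r_t=\int W\rho_t-\frac1{2\sqrt\pi},\qquad W(w)=\tfrac12\big(\varphi(w-1)+\varphi(w+1)\big)>0 .
\]
The velocity field is $-r_tW'$. The function $e^{-y^2}$ is strictly convex for $|y|\ge3/4$, so $W$ is even and strictly convex on $J$. In particular $W\ge W(0)\ge e^{-1}$ on $J$. As long as $r_t>0$, the velocity points into $J$ at both endpoints, so the mass of $J$ does not decrease. During this time $r_t\ge0.9\,e^{-1}-0.283>0.04$. This bound holds at $t=0$, and by continuity it holds for all $t$.
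\end{proof}

\section{Discussions}

Near a smooth positive target on the circle, the conserved parameter obeys estimates of the same kind as the non-conserved one. Its norm stays bounded, the training error is $O(1/t)$, and neither bound involves the data. The data determine the times $T_p$ at which successive frequencies are learned. These can be arbitrarily large, but the proof of stability uses only the order in which frequencies become active. In this sense the frequency principle is enough to produce implicit regularization.

The results have several limitations.
\begin{enumerate}
\item They are local, and we have not computed $\varepsilon$. We do not claim that the particular initial condition in the experiment of \cite{EMW} lies in our neighborhood. The constants depend on the feature and on the dimension.
\item The iteration requires many more derivatives than it returns. We have not tried to reduce $m$, and we do not know whether some loss is necessary.
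\item The labels are exact and the target density is bounded below.
\item Lemma~\ref{lem:poly} is one-dimensional. For $d\ge2$ we treat only well-distributed samples.
\end{enumerate}
Theorem~\ref{thm:abstract} does not use the convolution structure of $\Phi$. For other smooth features it therefore reduces nonlinear stability to the two linear inequalities \eqref{H} and \eqref{L}.

\end{document}
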